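# Publishing the Confidence Set in Private RL with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Private algorithms for reinforcement learning with general function approximation reveal a few selected hypotheses and hide the Bellman errors behind the selection. We ask whether those errors, and the confidence set they define, can be published too. The answer depends on the number of actions $A$, which plays no role in the corresponding regret bounds. For any Bellman-complete class with point-mass Bellman–Eluder dimension at most $d$ and horizon $H$, we publish a confidence set of radius $\widetilde O(\sqrt{AH}\,d^{9/4}/\varepsilon)$ after every episode, under $(\varepsilon,\delta)$-differential privacy. No cardinality or covering assumption is needed. We also prove a lower bound of $\widetilde\Omega(\min\{K,\sqrt{AH}\,d^{7/4}/\varepsilon\})$ over $K$ episodes, so the dependence on $A$, $H$ and $\varepsilon$ is optimal. Under coverability or roll-in Bellman–Eluder dimension, the radius can be forced to be linear in $K$ even with two actions.

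## 1 Introduction

A reinforcement learning (RL) system that serves patients or customers accumulates evidence about which value functions are plausible. Others need that evidence to audit its decisions or to plan differently, but it is computed from sensitive trajectories.

In tabular and linear-mixture models, private algorithms already make such evidence public through noisy counts or sufficient statistics (Vietri et al., 2020; Zhou, 2022). General function classes offer no such statistics. He & Zhou (2026) regard the confidence set of `GOLF` (Jin et al., 2021) as difficult to privatize, and replace it with sampling. The algorithm `Priv-LazyGOLF` of Anonymous (2026) keeps the set internal and releases only threshold decisions, obtaining $\widetilde O(\sqrt K)$ regret. Neither work determines whether this secrecy is necessary:

*Can a private learner publish its Bellman errors and its entire confidence set?*

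We determine the cost of doing so up to a factor $\sqrt d$ and logarithms.

1. **Publishing all scores.** Theorem 5.1 releases the cumulative squared Bellman error of every admissible hypothesis after every episode, up to a constant factor and an additive error polylogarithmic in $K$. A hypothesis is inadmissible only if the public bound $d$ rules it out before any data arrive. As a consequence, `GOLF` can run privately on arbitrary classes, with no cap on its switches.

2. **The price of actions.** Theorem 6.1 shows that the factor $\sqrt{AH}/\varepsilon$ is unavoidable. With many actions the radius is superpolynomial in $d$, although private learning remains easy. Hiding the confidence set is then necessary.

3. **The role of point masses.** Coverability and the two Bellman–Eluder dimensions give similar non-private regret bounds. Theorem 6.2 shows that only the point-mass dimension guarantees that a confidence set can be published.

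### 1.1 Related Work

**Private query release and regression.** Our mechanism follows the select-and-correct pattern of private multiplicative weights (Hardt & Rothblum, 2010; Hardt et al., 2012), and calls the relative-error mechanism of Ghazi et al. (2025). Ullman (2015), Bun et al. (2016) and Neel (2023) study solving many learning problems privately on one dataset. We need an additive error that is polylogarithmic in both the sample size and the number of regression targets, and independent of the domain size. To obtain it we correct a conditional predictor, as in multicalibration (Hébert-Johnson et al., 2018). Our lower bounds use fingerprinting and its composition across blocks (Bun et al., 2014; Dwork et al., 2015; Lyu & Talwar, 2024). Their new part is the embedding into a class of small Bellman–Eluder dimension.

**Eluder dimension and online learning.** The eluder dimension is due to Russo & Van Roy (2013). Hanneke (2024) shows that it bounds the log-cardinality of a binary class, and Lemma 3.2(a) is a real-valued version of that fact. We also use chained forecasters (Cesa-Bianchi & Lugosi, 1999), layering by confidence width (Auer, 2002), and dyadic release (Dwork et al., 2010; Chan et al., 2011). Błasiok et al. (2019) use chaining for private query release.

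## 2 Preliminaries

### 2.1 Online RL with General Function Approximation

An episodic MDP has states $\mathcal S$, a set $\mathcal A$ of $A$ actions, horizon $H$ and initial state $s_1$. Rewards are nonnegative and sum to at most one. Write $\mathcal X=\mathcal S\times\mathcal A$. The learner has a possibly infinite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where $\mathcal F_h\subseteq[0,1]^{\mathcal X}$ and $\mathcal F_{H+1}=\{0\}$.

For an outcome $z=(r,s')$ and a function $q$, set
$$V_q(s)=\max_a q(s,a),\qquad y_q(z)=r+V_q(s'),\qquad \mathcal T_hq(x)=\mathbb E[y_q(z_h)\mid x_h=x].$$

There are $K$ episodes. Put $\eta=K^{-1/2}$ and $\Lambda=\lceil\log_2(2K)\rceil$. A sequence $x_1,\dots,x_n$ is *independent* for a class $\Phi$ if there are a scale $\rho\ge\eta$ and witnesses $\phi_j\in\Phi$ with
$$\sum_{i<j}\phi_j(x_i)^2\le\rho^2<\phi_j(x_j)^2\qquad(j\le n).$$
Let $\dim(\Phi)$ be the greatest length of such a sequence.

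**Assumption 2.1 ($d$-certified instance).** For a public integer $d\ge1$ and every $h$, we have $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ and
$$\dim\{u-\mathcal T_hq:u\in\mathcal F_h,\ q\in\mathcal F_{h+1}\}\le d.$$

These are the structural assumptions of Anonymous (2026), whose $d_{\max}$ is our $d$. The *Bellman score* after $t$ episodes is
$$S_{h,t}(u,q)=\sum_{i\le t}(u-\mathcal T_hq)(x_h^i)^2.$$
For finite classes, with high probability, it agrees with the empirical excess loss of `GOLF` up to constant factors and an additive $\widetilde O(\max_h\log|\mathcal F_h|)$ (Anonymous, 2026, Lemma B.2).

### 2.2 Private Confidence Sequences

A *publisher* observes the trajectories and posts a message after each episode. Each episode belongs to one user, whose trajectory is determined by her own record and the earlier messages. Her way of choosing actions is otherwise arbitrary, provided it does not anticipate outcomes.

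The publisher is *$(\varepsilon,\delta)$-private* if the whole message sequence is $(\varepsilon,\delta)$-differentially private (DP) under replacement of one record. The users' actions are then jointly differentially private (JDP), by the Billboard Lemma (Hsu et al., 2016).

**Definition 2.2.** Published sets $\mathcal B_t\subseteq\mathcal F$ form a *confidence sequence of radius $\Gamma$* for a family of MDPs if, for every MDP in the family and every way of choosing actions, with probability at least $1-\alpha$,
$$Q^\star\in\mathcal B_t\quad\text{and}\quad S_{h,t}(f_h,f_{h+1})\le\Gamma\quad\text{for all }t\le K,\ h\le H,\ f\in\mathcal B_t.$$

Radius $K$ is trivial. Throughout, $0<\varepsilon\le1$ and $0<\alpha,\delta<1/2$. The letters $c,C$ denote universal constants. The notation $\widetilde O$ hides polylogarithmic factors in $K,H,A,d,1/\varepsilon,1/\delta,1/\alpha$.

## 3 The Geometry of a Certified Class

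Assumption 2.1 involves the unknown MDP, but it has consequences that can be computed from $\mathcal F$ and $d$ alone. Define the *core*
$$\mathcal F_h^\circ=\{u\in\mathcal F_h:\dim(\mathcal F_h-u)\le d\},\qquad \mathcal F^\circ=\mathcal F_1^\circ\times\dots\times\mathcal F_H^\circ.$$

**Lemma 3.1.** *In every $d$-certified instance, $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h^\circ$ and $Q^\star\in\mathcal F^\circ$.*

*Proof.* The class $\mathcal F_h-\mathcal T_hq$ is contained in the residual class of Assumption 2.1. The second claim follows by backward induction from $Q_h^\star=\mathcal T_hQ_{h+1}^\star$. □

Set
$$\ell=1+\min\Big\{\max_h\log|\mathcal F_h|,\ d\log\lceil\sqrt{dK}\rceil\Big\},\qquad E=4d^{3/2}\log(2dK).$$

**Lemma 3.2 (Nets and cells).**

(a) *The core $\mathcal F_h^\circ$ contains a $2\eta$-net $\mathcal N_h$ in supremum norm with $\log|\mathcal N_h|\le\ell$.*

(b) *For every $\gamma\in[\eta,1]$, the set $\mathcal X$ has a partition into at most $e^{E/\gamma}$ cells, on each of which every $u\in\mathcal F_h^\circ$ varies by at most $3\gamma$.*

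We call these the *$\gamma$-cells* and fix a representative in each. For $q\in\mathcal N_{h+1}$, let $u_q\in\mathcal N_h$ be a net point nearest to $\mathcal T_hq$. A set $\mathcal C\subseteq\mathcal N_h\times\mathcal N_{h+1}$ is *valid* if it contains every pair $(u_q,q)$. Its *width* is
$$\operatorname{wid}_{\mathcal C}(x)=\max\{|u(x)-v(x)|:(u,q),(v,q)\in\mathcal C\},$$
with value zero if $\mathcal C$ is empty.

**Remark 3.3 (Why generic query release falls short).** The factor $1/\gamma$ in (b) is necessary. The functions $u_j(x)=(j-x_j/2)/m$, for $j\in[m]$ and $x\in\{0,1\}^m$, have dimension at most 9 around each member. Yet they need $2^m$ cells when $\gamma<1/(6m)$. Treating whole transitions as records, at resolution $\eta$, therefore gives a universe of log-size polynomial in $K$. Generic release bounds inherit that dependence.

## 4 Our Approach: Publishing All Bellman Backups

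We learn the backups $\mathcal T_hq$ for all $q$ together. At a fixed $x$, they are averages over one common outcome distribution, so correcting one of them helps with the others. The number of corrections depends on the information in an outcome. A next state carries one cell for each action, which is how $A$ enters.

### 4.1 Private Primitives

We use three published facts. For the first two, see Dwork & Roth (2014).

- **Composition.** An adaptive sequence of $m$ mechanisms, each $\big(\varepsilon/(4\sqrt{2m\log(2/\delta)}),\,\delta/(2m)\big)$-DP, is $(\varepsilon,\delta)$-DP.
- **Exponential mechanism.** Among $N$ candidates with scores of sensitivity $\Delta$, an $\varepsilon$-DP selection is within $(2\Delta/\varepsilon)\log(N/\beta)$ of the maximum with probability $1-\beta$.
- **`PREM`** (Ghazi et al., 2025, Theorem 3.1, with relative error $1/4$). Given $n$ rows from a finite universe $\mathcal Y$ and a family $\Phi$ of counting queries, an $(\varepsilon,\delta)$-DP mechanism returns estimates $a_\phi$. With probability $1-\beta$, all $\phi\in\Phi$ satisfy
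$$\tfrac12\sum_i\phi(x_i)-\xi\le a_\phi\le2\sum_i\phi(x_i)+\xi,$$
where, up to a factor polylogarithmic in the expression itself,
$$\xi=\varepsilon^{-1}\big(\log n\,\log(1/\delta)\big)^{3/2}\sqrt{\log|\mathcal Y|}\,\log(|\Phi|/\beta).$$

For $n\le K$, `PREM` also handles $[0,1]$-valued queries: averaging the queries $\mathbf 1\{\phi\ge j/K\}$ over $j\in[K]$ adds error at most one. When a call uses only some episodes of an interval, the others are replaced by a null row that contributes zero to every sum.

Set $M=3H\Lambda^2$, $\varepsilon_0=\varepsilon/(4\sqrt{2M\log(2/\delta)})$ and $\delta_0=\delta/(2M)$.

### 4.2 Refining a Set of Pairs

Fix a stage and omit its index where possible.

**Lemma 4.1 (Forecaster).** *There is a deterministic rule that computes $p^m\in\mathbb R^{\mathcal N_{h+1}}$ from $(q_1,w_1),\dots,(q_{m-1},w_{m-1})\in\mathcal N_{h+1}\times\mathbb R$ such that, for every sequence and every outcome $z$,*
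$$\sum_{m=1}^Tw_m\big(y_{q_m}(z)-p^m_{q_m}\big)\le\frac14\sum_{m=1}^Tw_m^2+C\Big(AE+\frac TK\Big).$$

Algorithm 1 runs one copy of this rule in each cell. Its private input is a set of rows $(x_i,z_i)_{i\in J}$. Let $\bar x_i$ be the representative of the cell of $x_i$, and write
$$\|\phi\|_J^2=\sum_{i\in J}\phi(x_i)^2,\qquad \|\phi\|_{\bar J}^2=\sum_{i\in J}\phi(\bar x_i)^2,$$
$$L_J(u;q)=\sum_{i\in J}(u(x_i)-y_q(z_i))^2,\qquad \widehat{\mathcal E}(u,q)=L_J(u;q)-\min_{v:(v,q)\in\mathcal C}L_J(v;q).$$
Appendix B fixes the universal constants $c_0\le1\le C_1$ and the public margin
$$\omega=\widetilde O\big(\sqrt{AEd}\,\ell/\varepsilon_0\big).\tag{1}$$

> **Algorithm 1: `Refine`**
>
> **Input:** public $\mathcal C$ and $\tau\in[4\eta,1]$, and private rows $J$ with $\operatorname{wid}_{\mathcal C}(x_i)\le\tau$. If $\mathcal C$ is empty, return it.
>
> 1. Set $\gamma=\max\{\eta,c_0\tau/\sqrt d\}$ and $T=\lceil AE/\gamma^2\rceil$. Start a forecaster at every $\gamma$-cell representative $\bar x$.
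> 2. For $m=1,\dots,T$, with total budget $(\varepsilon_0,\delta_0)$:
>    - Project each prediction $p_q^m(\bar x)$ onto the interval spanned by $\{v(\bar x):(v,q)\in\mathcal C\}$, obtaining $\tilde p_q^m(\bar x)$.
>    - Select $(u_m,q_m)\in\mathcal C$ by the exponential mechanism with score $\operatorname{sc}_m(u,q)=\|u-\tilde p_q^m\|_{\bar J}^2-8\widehat{\mathcal E}(u,q)$.
>    - Give the forecaster at $\bar x$ the pair $\big(q_m,(u_m-\tilde p_{q_m}^m)(\bar x)\big)$.
> 3. Let $\bar p_q=T^{-1}\sum_m\tilde p_q^m$. With one $(\varepsilon_0,\delta_0)$ call to `PREM`, obtain estimates $a(u,q)$ of $\|u-\bar p_q\|_{\bar J}^2$ and $a_0$ of $\gamma^2|J|$.
> 4. Return $\{(u,q)\in\mathcal C:a(u,q)\le4C_1(a_0+2\omega)\}$.

### 4.3 The Publishing Algorithm

> **Algorithm 2: `Publish`** (run for every stage $h$)
>
> Set $\mathcal C_0=\mathcal N_h\times\mathcal N_{h+1}$. After episode $t$:
>
> 1. Assign $t$ to layer $\tau\in\{1,\frac12,\frac14,\dots\}\cap[4\eta,1]$ if $\operatorname{wid}_{\mathcal C_{t-1}}(x_h^t)\in(\tau/2,\tau]$. Leave it unassigned if there is no such layer.
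> 2. For each dyadic interval $I$ ending at $t$ and each layer $\tau$, run `Refine` on $\mathcal C_{t-1}$ with the episodes of $I$ in that layer. Let $\mathcal C_t$ be the intersection of $\mathcal C_{t-1}$ with all outputs.
> 3. For each such $I$ and each $j\ge1$ with $2^{-j}\ge12\eta$, run an $(\varepsilon_0,\delta_0)$ call to `PREM` on the $(2^{-j}/12)$-cells of all episodes in $I$. Its queries are $\phi_j^{u,v}(x)=\mathbf 1\{|u-v|(\bar x)\ge2^{-j}\}$ for $u,v\in\mathcal N_h$.
> 4. Let $\widetilde D_t(u,v)$ be the sum of these estimates, with weights $4^{-j}$, over all $j$ and the dyadic decomposition of $[t]$.
> 5. For $(u,q)\in\mathcal F_h^\circ\times\mathcal F_{h+1}^\circ$, take nearest net points $(u',q')$ and any $\hat u$ with $(\hat u,q')\in\mathcal C_t$. Publish $\widetilde S_{h,t}(u,q)=\widetilde D_t(u',\hat u)$, or zero if there is no such $\hat u$.

## 5 Theoretical Guarantees

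**Theorem 5.1.** *Algorithm 2 is $(\varepsilon,\delta)$-private. There is a public*
$$\Gamma=\widetilde O\Big(\frac{\sqrt{AH}\,d^{5/4}\,\ell}{\varepsilon}\Big)\le\widetilde O\Big(\frac{\sqrt{AH}\,d^{9/4}}{\varepsilon}\Big)$$
*such that, in every $d$-certified instance, with probability at least $1-\alpha$,*
$$\tfrac1{36}S_{h,t}(u,q)-\Gamma\le\widetilde S_{h,t}(u,q)\le24S_{h,t}(u,q)+\Gamma\tag{2}$$
*for all $h,t$ and all $(u,q)\in\mathcal F_h^\circ\times\mathcal F_{h+1}^\circ$. In particular,*
$$\mathcal B_t=\{f\in\mathcal F^\circ:\max_h\widetilde S_{h,t}(f_h,f_{h+1})\le\Gamma\}$$
*is a confidence sequence of radius $72\Gamma$.*

**Corollary 5.2.** *Put $\mathcal B_0=\mathcal F^\circ$. Let user $k$ act greedily for an $f^k\in\mathcal B_{k-1}$ that maximizes $V_{f_1}(s_1)$ to within $1/K$, or arbitrarily if the set is empty. This algorithm is $(\varepsilon,\delta)$-JDP and has regret $\widetilde O(H\sqrt{d\Gamma K})$ with probability at least $1-2\alpha$.*

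**Comparison with prior work.** `Priv-LazyGOLF` uses radius $\widetilde O(\sqrt{dH}\log|\mathcal F|/\varepsilon)$ to release $O(dH\log K)$ hypotheses. Theorem 5.1 releases all core scores at all times, at a radius larger by at most $\widetilde O(\sqrt A\,d^{3/4})$. Corollary 5.2 removes the finiteness assumption and the switching cap. For finite classes with many actions, the regret bound of `Priv-LazyGOLF` remains smaller.

### 5.1 Proof Sketch

**Privacy.** Each user enters at most $M$ private calls, however often the policy changes.

**Accuracy.** In layer $\tau$, `Refine` makes about $AEd/\tau^2$ selections, each of sensitivity $O(\tau)$. Composition charges the square root of the number of selections, so $\tau$ cancels and leaves the margin (1).

The remaining squared error is at most $\tau^2/(32d)$ per row. On the other hand, each row of the layer has a surviving residual larger than $\tau/4$. The eluder counting argument then bounds the size of the layer, and hence its total error. Appendix B gives the details.

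## 6 Lower Bounds

In this section, $\alpha\le1/4$ and $\delta\le1/(32K)$.

**Theorem 6.1.** *Let $A,H\ge2$ and $d\ge C\log^3A$. There is a class $\mathcal F$ such that every $(\varepsilon,\delta)$-private confidence sequence for its $d$-certified instances has radius*
$$\Gamma\ge c\min\Big\{K,\ \frac{\sqrt{AH}}{\varepsilon}\Big(\frac d{\log^2A}\Big)^{7/4}\Big\}.$$

In particular, with $A=\exp(\Theta(d^{1/3}))$, the radius is of the trivial order $K$ until $K$ is exponential in $d^{1/3}$.

For the next result, recall that coverability is $\max_h\min_\mu\max_\pi\|d_h^\pi/\mu\|_\infty$, where $d_h^\pi$ is the state–action law of $\pi$ at stage $h$ (Xie et al., 2023). The roll-in Bellman–Eluder dimension replaces point evaluations by expectations under the laws $d_h^\pi$ of greedy policies.

**Theorem 6.2.** *For every $K$, there are a class $\mathcal F$ and a family of Bellman-complete MDPs with the following properties:*

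- *$A=H=2$, the class $\mathcal F_1$ consists of constants, and $|\mathcal F_2|=O(K^2)$.*
- *Coverability is at most 2 and the roll-in Bellman–Eluder dimension is at most 1.*
- *Every $(\varepsilon,\delta)$-private confidence sequence for the family has radius at least $cK$.*

## 7 Concluding Remarks

**Dependence on dimension.** The bounds match in $A$, $H$ and $\varepsilon$. They leave the exponent of $d$ between $7/4$ and $9/4$, and we have not closed this gap. The extra $\sqrt d$ arises because `Refine` charges every row its full width in every round.

**Computation.** Like `Priv-LazyGOLF`, our algorithm is information-theoretic. It enumerates nets and cells of exponential size.

## A Non-Private Ingredients

### A.1 Proof of Lemma 3.2

For $\gamma\in[\eta,1]$, partition $[0,1]$ into $\nu=\lceil\sqrt d/\gamma\rceil$ intervals of length at most $\gamma/\sqrt d$.

**(a)** Take $\gamma=\eta$ and grow a tree of nonempty subclasses, starting from $\mathcal F_h^\circ$. If two members of a node differ by more than $2\gamma$ at some $x$, split the node according to the interval containing $u(x)$.

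Suppose a path has $d+1$ splits, at points $x_1,\dots,x_{d+1}$. Take $u$ in its last node. The node split at $x_j$ contains some $u_j$ with $|u_j-u|(x_j)>\gamma$. Also $|u_j-u|(x_i)\le\gamma/\sqrt d$ for every $i<j$. The points are therefore independent for $\mathcal F_h-u$, contradicting $u\in\mathcal F_h^\circ$.

The tree thus has at most $\nu^d$ leaves, each of diameter at most $2\eta$. Choose one function from each leaf.

**(b)** Grow a tree of nonempty subsets, starting from $\mathcal X$. If some $u\in\mathcal F_h^\circ$ varies by more than $3\gamma$ on a node, split the node according to the interval containing $u(x)$. Each edge is labeled by a pair $(u,I)$. Since $|I|\le\gamma$, its parent contains a point $x$ with $\operatorname{dist}(u(x),I)>\gamma$.

Suppose one interval $I$ labels $d+2$ edges of a path. List their functions and points in order as $(u_0,x_0),\dots,(u_{d+1},x_{d+1})$. For $j<i$ we have $u_j(x_i)\in I$. Hence, for $j\ge1$,
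$$|u_j-u_0|(x_j)>\gamma,\qquad |u_j-u_0|(x_i)\le\gamma/\sqrt d\quad(i>j).$$
The reversed sequence $x_{d+1},\dots,x_1$ is then independent for $\mathcal F_h-u_0$, a contradiction.

The depth is therefore at most $\nu(d+1)$. The logarithm of the number of leaves is at most $\nu(d+1)\log\nu\le E/\gamma$. □

### A.2 Proof of Lemma 4.1

Let $j^*$ be the largest integer with $2^{-j^*}\ge\eta$. For $1\le j\le j^*$, classify an outcome $(r,s')$ by an interval of length $2^{-j}$ containing $r$ and by the stage-$(h+1)$ $2^{-j}$-cells of all $A$ pairs $(s',a)$. There are at most $\exp(2AE2^j)$ types.

Let $y^j(z)$ be the vector $(y_q)_q$ evaluated at a representative of the type of $z$, and let $y^0=0$. Then $\|y^j(z)-y(z)\|_\infty\le4\cdot2^{-j}$. The increment $\Delta^j=y^j-y^{j-1}$ takes at most $\exp(3AE2^j)$ values, each of supremum norm at most $12\cdot2^{-j}$.

For each $j$, run exponential weights over these values, with gains $w_m\Delta^j_{q_m}$ and rate $\lambda_j=2^{3j/2}/1500$. Let $p^{m,j}$ be the weighted mean vector, and predict $p^m=\sum_jp^{m,j}$. The usual potential argument with Hoeffding's lemma gives
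$$\sum_mw_m\big(\Delta^j_{q_m}(z)-p^{m,j}_{q_m}\big)\le\frac{3AE2^j}{\lambda_j}+72\lambda_j4^{-j}\sum_mw_m^2.$$
Summing over $j$ gives at most $CAE+\frac18\sum_mw_m^2$. Finally, $\|y-y^{j^*}\|_\infty\le8\eta$, so the remainder in each round is at most $8\eta|w_m|\le w_m^2/8+128/K$. □

### A.3 Eluder Counting

We recall the argument of Russo & Van Roy (2013).

**Lemma A.1.** *Let $\dim(\Phi)\le d$ and $\rho\ge\eta$. Suppose $\phi_j\in\Phi$ satisfy $|\phi_j(x_j)|>\rho$ and $\sum_{i<j}\phi_j(x_i)^2\le R$ for all $j\le n$. Then $n\le d(R/\rho^2+1)$.*

*Proof.* Use $\lfloor R/\rho^2\rfloor+1$ buckets. Put $x_j$ into a bucket on whose current points $\phi_j^2$ sums to at most $\rho^2$. Such a bucket exists because the total is at most $R$. Each bucket is an independent sequence. □

## B Proof of Theorem 5.1

### B.1 Privacy

The sets $\mathcal C_t$ decrease, so the layer rule enforces the width condition of `Refine` on every execution. We can write
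$$\widehat{\mathcal E}(u,q)=\max_{v:(v,q)\in\mathcal C}\sum_{i\in J}(u-v)(x_i)\big(u(x_i)+v(x_i)-2y_q(z_i)\big).$$
Each summand has absolute value at most $4\tau$. Moreover,
$$|u-\tilde p_q^m|(\bar x_i)\le\operatorname{wid}_{\mathcal C}(\bar x_i)\le\tau+6\gamma\le7\tau.\tag{3}$$
Thus $\operatorname{sc}_m$ has sensitivity $O(\tau)$, including when a row is replaced by a null row. The forecasters depend only on earlier selections. By composition, step 2 of `Refine` is $(\varepsilon_0,\delta_0)$-DP.

Now replace the record of user $k$ and condition on all earlier private outputs. Every other user's trajectory and layers are unchanged. Calls on intervals that do not contain $k$ therefore have the same conditional law. At most $\Lambda$ dyadic intervals contain $k$, and each has at most $3H\Lambda$ calls of budget $(\varepsilon_0,\delta_0)$. Composing these $M$ calls proves privacy.

### B.2 The Accuracy Event

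Fix a stage, a dyadic interval, a layer and a net pair $(u,q)$. Put $e=u-\mathcal Tq$. Then
$$L_J(u;q)-L_J(\mathcal Tq;q)=\|e\|_J^2+2\sum_{i\in J}e(x_i)\big(\mathcal Tq(x_i)-y_q(z_i)\big).$$
Membership of $i$ in $J$ is decided before $z_i$ is drawn, and $y_q\in[0,2]$. Apply Hoeffding's exponential supermartingale with parameters $\pm1/4$. Except with probability $\beta$, the last term has absolute value at most $\frac12\|e\|_J^2+4\log(2/\beta)$.

Take a union bound, and use $\|u_q-\mathcal Tq\|_J^2\le4$. With probability $1-\alpha/2$, every call with valid input satisfies
$$\widehat{\mathcal E}(u_q,q)\le\omega,\qquad \widehat{\mathcal E}(u,q)\ge\tfrac12\|u-\mathcal Tq\|_J^2-\omega,\tag{4}$$
provided $\omega$ exceeds a quantity of order $\widetilde O(\ell)$.

With probability $1-\alpha/2$, all private primitives also meet their accuracy guarantees. Their errors are as follows.

- Each exponential mechanism loses $\widetilde O(\tau\sqrt T\,\ell/\varepsilon_0)$, and $\tau\sqrt T\le\sqrt{2AEd}/c_0$.
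- Step 3 of `Refine` uses the queries $\min\{1,(u-\bar p_q)^2/(49\tau^2)\}$ and the indicator of a non-null row. By (3), the truncation is inactive on the data. After rescaling, the additive errors are $\widetilde O(\tau^2\sqrt{E/\gamma}\,\ell/\varepsilon_0)$, and $\tau^2/\sqrt\gamma\le\sqrt d/c_0$.
- In step 3 of `Publish`, the weighted additive errors for one interval sum to $\widetilde O(\sum_j4^{-j}\sqrt{E2^j}\,\ell/\varepsilon_0)$.

Choose $\omega\ge1$ to bound all these quantities. This agrees with (1). We work on the intersection of the two events from now on.

### B.3 One Refinement

**Lemma B.1.** *If the input of `Refine` is valid, so is its output, and every returned pair satisfies*
$$\|u-\mathcal Tq\|_J^2\le\frac{\tau^2|J|}{32d}+\Gamma_0,\qquad \Gamma_0=O(\omega).$$

*Proof.* Let $n=|J|$. Fix a representative $\bar x$ and evaluate all functions there. Put $w_m=u_m-\tilde p^m_{q_m}$ and $e_m=u_m-\mathcal Tq_m$. Because $u_m(\bar x)$ lies in the projection interval, $w_m(\tilde p^m_{q_m}-p^m_{q_m})\ge0$. Hence
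$$w_m(\mathcal Tq_m-p^m_{q_m})\ge w_m^2-w_me_m\ge\tfrac12w_m^2-\tfrac12e_m^2.$$

For the realized sequence $(q_m,w_m)$, Lemma 4.1 holds for every $z$. Average it over a fresh outcome drawn at $\bar x$, which replaces $y_q(z)$ by $\mathcal Tq(\bar x)$. Since $AE+T/K\le2T\gamma^2$,
$$\sum_m\big(w_m(\bar x)^2-2e_m(\bar x)^2\big)\le CT\gamma^2.\tag{5}$$

Both $u_m$ and $\mathcal Tq_m$ belong to the core, so $|e_m(\bar x_i)-e_m(x_i)|\le6\gamma$. By (4),
$$2\|e_m\|_{\bar J}^2\le4\|e_m\|_J^2+144n\gamma^2\le8\widehat{\mathcal E}(u_m,q_m)+8\omega+144n\gamma^2.$$
Summing (5) over the rows now gives
$$\frac1T\sum_m\operatorname{sc}_m(u_m,q_m)\le Cn\gamma^2+8\omega.$$

For every $q$, the pair $(u_q,q)$ is a candidate in every round. Therefore
$$\|u_q-\tilde p_q^m\|_{\bar J}^2\le\operatorname{sc}_m(u_q,q)+8\omega\le\operatorname{sc}_m(u_m,q_m)+9\omega.$$
Averaging over $m$ and using convexity gives a universal $C_1\ge1$ with
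$$\|u_q-\bar p_q\|_{\bar J}^2\le C_1(n\gamma^2+\omega).\tag{6}$$

The guarantee of `PREM` gives $n\gamma^2\le2(a_0+\omega)$ and
$$a(u_q,q)\le2C_1(n\gamma^2+\omega)+\omega\le4C_1(a_0+2\omega).$$
Thus the output is valid.

Conversely, a returned pair has $\|u-\bar p_q\|_{\bar J}^2\le8C_1(2n\gamma^2+3\omega)+2\omega$. Also,
$$\|u-\mathcal Tq\|_J\le\|u-\bar p_q\|_{\bar J}+\|\bar p_q-u_q\|_{\bar J}+(6\gamma+2\eta)\sqrt n.$$
Together with (6), this yields $\|u-\mathcal Tq\|_J^2\le C_2(n\gamma^2+\omega)$, where $C_2\ge1$ does not depend on $c_0$. Set $c_0=(32C_2)^{-1/2}$ and $\Gamma_0=C_2(\omega+1)$. The claim follows from $n\gamma^2\le c_0^2n\tau^2/d+1$. □

### B.4 Bounding the Layers

By induction, every $\mathcal C_t$ is valid. Fix a layer $\tau$ and let $n$ be its final size. The interval $[t]$ is a disjoint union of at most $\Lambda$ completed dyadic intervals. By Lemma B.1, every pair in $\mathcal C_t$ has squared residual at most
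$$R=\frac{\tau^2n}{32d}+\Lambda\Gamma_0$$
on the episodes of this layer up to time $t$.

If episode $i$ joins the layer, two pairs of $\mathcal C_{i-1}$ with the same $q$ differ by more than $\tau/2$ at $x_i$. One of them has residual larger than $\tau/4\ge\eta$ there. Lemma A.1 gives
$$n\le d\Big(\frac{16R}{\tau^2}+1\Big)=\frac n2+\frac{16d\Lambda\Gamma_0}{\tau^2}+d.$$
Consequently $n\le34d\Lambda\Gamma_0/\tau^2$ and $R\le3\Lambda\Gamma_0$.

An unassigned episode has width below $4\eta$. By validity, every pair that survives has residual at most $6\eta$ there. Summing over these episodes and at most $\Lambda$ layers,
$$S_{h,t}(u,q)\le\Gamma_1:=3\Lambda^2\Gamma_0+36\qquad\text{for all }(u,q)\in\mathcal C_t.\tag{7}$$

### B.5 Completing the Proof

Fix $u,v\in\mathcal N_h$ and a point $x$, and put $\Delta=|u-v|(x)$. Passing to the representative used by $\phi_j^{u,v}$ changes $\Delta$ by at most $2^{-j-1}$. So this query is zero when $\Delta<2^{-j-1}$ and one when $\Delta\ge3\cdot2^{-j-1}$.

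If $\Delta\ge36\eta$, the smallest $j\ge1$ satisfying the latter condition has $2^{-j}>\Delta/3\ge12\eta$, and is therefore used by the algorithm. It follows that
$$\Delta^2/9-144\eta^2\le\sum_j4^{-j}\phi_j^{u,v}(x)\le6\Delta^2.$$
The guarantee of `PREM` then gives
$$\tfrac1{18}\|u-v\|_{[t]}^2-72-\Lambda\omega\le\widetilde D_t(u,v)\le12\|u-v\|_{[t]}^2+\Lambda\omega.$$

The operator $\mathcal T$ is nonexpansive in supremum norm. In step 5 of `Publish`, (7) therefore implies
$$\|(u'-\hat u)-(u-\mathcal Tq)\|_{[t]}\le4+\sqrt{\Gamma_1}.$$
Combining the last two displays proves (2) with $\Gamma=O(\Lambda^2\omega)$. Substituting $E$ and $\varepsilon_0$ in (1) gives the stated rate. Since $Q^\star\in\mathcal F^\circ$ has score zero, the claim about $\mathcal B_t$ follows. □

*Proof of Corollary 5.2.* Privacy follows from the Billboard Lemma. Put $e_h^k=f_h^k-\mathcal T_hf_{h+1}^k$. By Theorem 5.1, $\sum_{i<k}e_h^k(x_h^i)^2\le72\Gamma$ for all $k$. Lemma B.3 of Anonymous (2026) states that this implies $\sum_ke_h^k(x_h^k)^2\le12d(72\Gamma)\Lambda$. Its proof does not use finiteness.

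Optimism and Bellman telescoping bound the regret by $1+\sum_{h,k}\mathbb E^{\pi^k}[e_h^k]$. Azuma's inequality replaces the expectations by observed values at cost $\widetilde O(H\sqrt K)$. Cauchy–Schwarz finishes the proof. □

## C Proofs of the Lower Bounds

### C.1 A Fingerprinting Inequality

The following is a block form of the standard correlation argument.

Let $\mathcal D$ be a set of $D$ attributes, and draw $\theta\in[-1,1]^{[N]\times[k]\times\mathcal D}$ uniformly. Given $\theta$, a record $Z$ consists of independent pairs $(b_p,\sigma_p)$ for $p\in[N]$. The block $b_p$ is uniform on $[k]$. Given $b_p$, the signs $\sigma_{p,\iota}$ are independent with means $\theta_{p,b_p,\iota}$.

**Lemma C.1.** *If $W\in[-1,1]^{[N]\times[k]\times\mathcal D}$ is an $(\varepsilon,\delta)$-DP function of $t$ records drawn independently given $\theta$, then*
$$\mathbb E\langle W,\theta\rangle\le t\big(\varepsilon\sqrt{ND}+2\delta ND\big).$$

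*Proof.* Fix a coordinate $(p,b,\iota)$. Write $\vartheta=\theta_{p,b,\iota}$ and $\psi=\mathbb E[W_{p,b,\iota}\mid\theta]$, which is a polynomial in $\theta$. Differentiating the likelihood gives
$$(1-\vartheta^2)\,\partial_\vartheta\psi=\mathbb E\Big[W_{p,b,\iota}\sum_{i:b_p^i=b}(\sigma^i_{p,\iota}-\vartheta)\,\Big|\,\theta\Big].$$
Integration by parts shows that the left side has mean $2\mathbb E[\vartheta\psi]$. Summing over coordinates,
$$2\mathbb E\langle W,\theta\rangle=\sum_{i\le t}\mathbb EY_i,\qquad Y_i=\sum_{p,\iota}W_{p,b_p^i,\iota}\big(\sigma^i_{p,\iota}-\theta_{p,b_p^i,\iota}\big).$$

Define $Y_i'$ in the same way, but compute $W$ with record $i$ resampled. Then $\mathbb EY_i'=0$ and $\mathbb E(Y_i')^2\le ND$. Both variables are bounded in absolute value by $2ND$. Conditional on $\theta$ and all records, apply DP to their positive and negative parts. After averaging,
$$\mathbb EY_i\le\tfrac12(e^\varepsilon-e^{-\varepsilon})\,\mathbb E|Y_i'|+4\delta ND\le2\varepsilon\sqrt{ND}+4\delta ND.\qquad\square$$

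### C.2 From Confidence Sets to Correlation

Take $H=2N$ and actions $\{0,1,\dots,B\}$, where $B=A-1$. The states are the *live* states $(b,\sigma)\in[k]\times\{\pm1\}^{\mathcal D}$, one of which is $s_1$, and an absorbing state with zero reward.

Suppose we have a family $\mathcal G$ of $[0,1]$-valued functions $g_{\iota,\chi}$, indexed by $\iota\in\mathcal D$ and $\chi\in\{\pm1\}^k$. We require that they vanish at action 0 and at the absorbing state, and that for some constants $\kappa_\iota$,
$$V_{g_{\iota,\chi}}(b,\sigma)=\kappa_\iota+\chi_b\sigma_\iota/16.\tag{8}$$

The MDPs have the following dynamics at live states.

- At stage $2p-1$, every action leads to a state with the law of $(b_p,\sigma_p)$.
- At an even stage, action 0 leads to $s_1$ and every other action leads to the absorbing state.
- At one even stage the reward is a function $g\in\mathcal G$. All other rewards are zero.

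All functions in $\mathcal F$ vanish at the absorbing state. At odd stages, they are constants in $[0,1]$ on the live states. At even stages, they equal such a constant at action 0 and a member of $\mathcal G\cup\{0\}$ at the other actions. Each backup has the required form, so every MDP in the family is Bellman complete.

**Lemma C.2.** *Every private confidence sequence for this family has radius $\Gamma\ge t/128^2$, where*
$$t=\min\big\{K,\lfloor k\sqrt{ND}/(16\varepsilon)\rfloor\big\}.$$

*Proof.* Assume $t\ge1$, and let every user always take action 0. A trajectory then reveals a record $Z$ and only zero rewards. Given $\theta$, the law of $\mathcal B_t$ is the same for every choice of reward.

For each $(p,\iota)$, let $W_{p,\cdot,\iota}$ be a sign vector $\chi$ maximizing
$$\sup\{f_{2p-1}(s_1,0):f\in\mathcal B_t,\ f_{2p}=g_{\iota,\chi}\},$$
where an empty supremum is $-\infty$. This is post-processing, so $W$ is DP.

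Fix $\theta$, put $\vartheta=\theta_{p,\cdot,\iota}$, and let $\chi^\star=\operatorname{sign}\vartheta$. Consider the MDP with reward $g_{\iota,\chi^\star}$ at stage $2p$. There $Q_{2p}^\star=g_{\iota,\chi^\star}$, and (8) gives
$$Q_{2p-1}^\star(s_1,0)=\kappa_\iota+\frac{\|\vartheta\|_1}{16k}.$$
With probability at least $3/4$, the set $\mathcal B_t$ contains $Q^\star$ and has radius $\Gamma$. On that event, each of its members with $f_{2p}=g_{\iota,\chi}$ satisfies
$$f_{2p-1}(s_1,0)\le\kappa_\iota+\frac{\langle\chi,\vartheta\rangle}{16k}+\sqrt{\Gamma/t}.$$
Thus $\langle W_{p,\cdot,\iota},\vartheta\rangle\ge\|\vartheta\|_1-16k\sqrt{\Gamma/t}$ on that event. Outside it, the inner product is at least $-\|\vartheta\|_1$.

Average using $\mathbb E\|\vartheta\|_1=k/2$, sum over $(p,\iota)$, and apply Lemma C.1:
$$\frac14-16\sqrt{\frac\Gamma t}\le\frac{\mathbb E\langle W,\theta\rangle}{NDk}\le\frac{t\varepsilon}{k\sqrt{ND}}+\frac{2t\delta}k\le\frac18.\qquad\square$$

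### C.3 Proof of Theorem 6.1

**Construction.** Let $n$ be the smallest odd integer at least $16\log(2B)$. There are unit vectors $v_1,\dots,v_B\in\{\pm n^{-1/2}\}^n$ with pairwise inner products at most $1/2$. Indeed, a random pair violates this with probability at most $e^{-n/8}$, and a union bound applies.

Let $k\ge9$ be a perfect square, and take $\mathcal D=[B]\times[\sqrt k]\times[k]$. For $\iota=(a,j,i)$ and $a'\in[B]$, define
$$g_{\iota,\chi}((b,\sigma),a')=\frac12+\frac14\Big(\langle v_a,v_{a'}\rangle+\frac{\chi_b\,\sigma_{a',j,i}}4+\frac j{4n\sqrt k}\Big).$$
These values lie in $[3/16,1]$. The first two terms in parentheses sum to at least $3/4$ when $a'=a$, and to at most $3/4$ otherwise. Hence (8) holds. We call $j$ the *level* of $g_{\iota,\chi}$.

**Dimension.** Residuals vanish at the absorbing state. At odd stages they are constant on live points, so the dimension is at most one. For the same reason, an independent sequence at an even stage has at most one point with action 0. Delete that point. The remaining witnesses have the form $\phi=g-g^0$, where $g\in\mathcal G\cup\{0\}$ and $g^0$ is the fixed reward function of this stage. The common scale is below one.

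If $g,g^0\in\mathcal G$, write $4\phi=\phi_1+\phi_2+\phi_3$, following the three terms of the definition. Then
$$\phi_1\in(2/n)\mathbb Z,\qquad \phi_2\in\{0,\pm1/2\},\qquad |\phi_3|<1/(4n).$$
Since $n$ is odd, either $\phi_1=\phi_2=0$ or $|\phi_1+\phi_2|\ge1/(2n)$.

Suppose the levels differ, or exactly one of $g,g^0$ is zero. Then $|\phi|\ge1/(16n\sqrt k)$ at every remaining point. Such a witness can occur only in the first $256n^2k$ positions.

Every later witness comes from a $g$ with the same level $j$ as $g^0$. Its nonzero values have magnitude at least $1/(8n)$, so it is nonzero on fewer than $64n^2$ predecessors. Greedy coloring splits these later points into $64n^2$ subsequences, in each of which a witness has $\phi_1=\phi_2=0$ on all its predecessors. Consider one subsequence.

- The points whose own witness has $\phi_1\ne0$ have linearly independent vectors $v_{a'}$. There are at most $n$ of them.
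- Write signs as bits. The condition $\phi_2=0$ is then a homogeneous linear equation over $\mathbb F_2$ in the vector $(e_b,(\sigma_{a',j,i})_{i\in[k]})\in\mathbb F_2^{2k}$. So at most $2k$ points have their own $\phi_2\ne0$.

The dimension is therefore at most
$$1+256n^2k+64n^2(n+2k)=O\big((k+\log A)\log^2A\big).$$

**Conclusion.** For $d\ge C\log^3A$, we can choose a square $k\ge9$ of order $d/\log^2A$ for which all instances are $d$-certified. Then $k\sqrt{ND}=\sqrt{NB}\,k^{7/4}\ge16$, and Lemma C.2 proves the theorem. For odd $H$, append a stage with zero reward and class $\{0\}$. □

### C.4 Proof of Theorem 6.2

Use Section C.2 with $N=B=k=1$, $D=(16K)^2$ and
$$g_{\iota,\chi}(\sigma,1)=\frac34+\frac{\chi\sigma_\iota}{16}.$$
The absorbing state can be omitted, since the episode ends at stage 2. Take $\mathcal F_2=\mathcal G$ and let $\mathcal F_1$ be the constants. Completeness, identity (8) and the proof of Lemma C.2 are unchanged.

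The state law at each stage does not depend on the policy. Pairing it with a uniform action shows that coverability is at most 2. Under fixed tie-breaking all greedy policies coincide, so the roll-in dimension is at most 1. Finally, Lemma C.2 applies with $t=K$ and gives $\Gamma\ge K/128^2$. □
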